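# The Worst-Case Value of a Refinement Simulation in Generative Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step posterior samplers, such as the refined B-GAN of Wang and Ročková, simulate first from the prior and then at parameters that remain plausible given the observed data. We determine how much the second step can achieve in the worst case. The loss is squared total variation at an observation drawn from the prior predictive law. Procedures may be fully adaptive, with $T_0$ simulations anywhere and $T$ more at plausible parameters.

If the posterior is only known to lie in a class of $2^v$ generators, the worst-case minimax risk is of order $\min\{1,v/(T_0+1)\}$, whatever the value of $T$. If the simulator itself lies in a class of size $2^v$, the risk is
$$\min\Big\{1,\frac{v}{T_0+T/(\kappa u)}\Big\},$$
up to constants and a factor $\log^2\kappa$. Here $2^u\le 2^v$ bounds the number of candidate laws at one parameter, and $\kappa\in[2,2^u]$ bounds the mass of the envelope of the candidate posteriors. Even when those posteriors agree within a factor of three, refinement can need order $v^2$ simulations where the prior needs order $v$. The upper bound rests on a sharp pointwise inequality for finite sets of $L^2$ functions. For finite simulator classes, it gives a guarantee for any data-dependent proposals that cover the posterior.

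**Keywords:** Likelihood-free Bayesian Inference, Sequential Refinement, Minimax Lower Bounds, Leverage Scores

## 1. Refinement and Its Price

Once the data are in hand, it seems wasteful to run an expensive simulator at parameter values that they have ruled out. Suppose that the simulator has density $p_\theta$, the prior is $\pi$, and the target is
$$\pi(\theta\mid X_0)\propto p_\theta(X_0)\,\pi(\theta).$$
An amortized method learns the map $x\mapsto\pi(\cdot\mid x)$ from a reference table drawn under the prior, and then plugs in $X_0$. A sequential method draws further tables from its current guess of $\pi(\cdot\mid X_0)$. This is the design of Papamakarios and Murray (2016), Greenberg et al. (2019) and Papamakarios et al. (2019). Deistler et al. (2022) use a truncated prior in the same role.

Wang and Ročková (2026) train conditional GANs in both ways. For the amortized sampler, the proof of their Theorem 1 bounds the squared total variation error, averaged over the prior predictive law, by approximation terms plus $O(\sqrt{P\log T/T})$. Here $P$ is a pseudo-dimension of the generator and critic classes. A change of measure then gives a bound at a fixed $\theta_0$. Their Corollary 4 states the same kind of bound for the two-step sampler, and they remark that it does not capture the benefit of the second step.

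The proof of that corollary integrates over the observation with the trained generator held fixed. In the two-step sampler, however, the generator depends on the observation through the proposal. Training controls the error at a *replicate* drawn from the second table's marginal law, and $X_0$ is not such a replicate. We ask what any method can guarantee at $X_0$ itself.

Existing theory does not settle this. Frazier et al. (2024) restrict their analysis to one-shot methods, and R. Li and Tang (2026) study the amortized setting. For importance-weighted ABC, the posterior is known to be a suboptimal proposal (Fearnhead and Prangle, 2012; W. Li and Fearnhead, 2018; Alsing et al., 2018; Forrow and Baker, 2021). Those results concern particular Monte Carlo estimators, which do not use a model class to share information across parameters.

We give lower bounds for all procedures, together with upper bounds. Under a complexity assumption on generators alone, refinement simulations have no worst-case value (Theorem 1). Under a complexity assumption on simulators, each is worth $1/(\kappa u)$ prior simulations, up to constants and a factor $\log^2\kappa$ (Theorem 2). The upper bound extends to general data-dependent proposals (Theorem 3).

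The closest phenomenon we know of is instance-targeted poisoning, where an adversary who sees the test point edits a fraction $\eta$ of a training set. For binary classes of VC dimension $d$, the optimal error is $\Theta(d\eta)$ in the realizable case (Hanneke et al., 2022), and the optimal excess error is $\widetilde\Theta(\sqrt{d\eta})$ in the agnostic case (Chornomaz et al., 2025). Our factor $u$ plays the role of their factor $d$, although here every simulation is honest.

Section 2 defines the problem and an estimator. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

## 2. Simulating Where the Posterior Is

### 2.1 Local and Global Simulations

A *problem* consists of a known prior density $\pi$ on $\Theta$ and a finite class $\mathcal S=\{p^\beta\}$ of simulators, one of which is true. Each $p^\beta_\theta(x)$ is a jointly measurable density. Candidates with the same law at $\theta$ are given the same version of the density there. We write
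$$m_\beta(x)=\int p^\beta_\theta(x)\pi(\theta)\,d\theta,\qquad \pi_\beta(\theta\mid x)=\frac{p^\beta_\theta(x)\pi(\theta)}{m_\beta(x)},$$
with $\pi_\beta(\cdot\mid x)=0$ unless $0<m_\beta(x)<\infty$. The distance $d_{TV}$ is half the $L^1$ distance.

**Definition 1 (Budget).** The *plausible set* is
$$\Theta(x)=\{\theta:\pi_\beta(\theta\mid x)>0\text{ for some }\beta\}.$$
A *procedure* knows $\pi$ and $\mathcal S$, observes $X_0$, calls the true simulator at adaptively and possibly randomly chosen parameters, and returns a distribution $\hat\pi$. A call is *local* if its parameter lies in $\Theta(X_0)$, and *global* otherwise.

The procedure has *budget* $(T_0,T)$ if it makes at most $T_0+T$ calls and, for every $\beta$ and every value of $X_0$, the expected number of global calls is at most $T_0$. The minimax risk is
$$R(\mathcal S;T_0,T)=\inf\ \max_\beta\ \mathbb E_\beta\, d_{TV}^2\big(\hat\pi,\pi_\beta(\cdot\mid X_0)\big),\qquad X_0\sim m_\beta,$$
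where the infimum is over procedures with this budget.

A pilot table of size $T_0$, followed by $T$ draws from candidate posteriors at $X_0$, has budget $(T_0,T)$. This holds for any number of rounds and any tempering or reweighting. A proposal that leaks outside $\Theta(X_0)$, such as a mixture with the prior, is charged to $T_0$ in proportion to its leakage.

**Definition 2 (Complexity).** A problem is *realized by $2^v$ generators* if some set of at most $2^v$ conditional densities contains a version of every $\pi_\beta$. It has *type* $(u,v,\kappa)$ if $|\mathcal S|\le2^v$, there are at most $2^u$ distinct laws $p^\beta_\theta$ at each $\theta$, and
$$\int\max_\beta\pi_\beta(\theta\mid x)\,d\theta\le\kappa\qquad\text{for all }x. \tag{1}$$

The first notion is a finite version of the realizability assumption of Wang and Ročková. Condition (1) says that one proposal dominates every candidate posterior up to the factor $\kappa$. It is the analogue of coverability in reinforcement learning (Xie et al., 2023).

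**Example 1 (Toy Example).** Let $\beta\in\{\pm1\}^v$ and $0<\alpha\le1/2$. The parameter $\theta=(a_1,\dots,a_J,\sigma)$ is uniform on $[v]^J\times\{\pm1\}$. The simulator hides a uniformly chosen coordinate $j$ and returns $X=(j,a_{-j},y)$, where $y\in\{\pm1\}$ has mean $\alpha\sigma\beta_{a_j}$. The marginal law of $X$ is uniform for every $\beta$. The posterior fixes $a_{-j}$ and satisfies
$$\pi_\beta(a_j=k,\sigma\mid x)=\frac{1+\alpha y\sigma\beta_k}{2v}. \tag{2}$$

All candidate posteriors have the same support and agree within a factor of three. To improve on this, one must learn a good fraction of the $v$ signs. A prior call gives a noisy look at a uniformly chosen sign. A local call has $J-1$ of its coordinates fixed by $X_0$, so with probability $1-1/J$ it looks again at one of the same $J-1$ signs. For $J\approx v/2$, learning from local calls is slower by a factor of order $v$.

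### 2.2 Least-Leverage Refinement

A refinement table estimates likelihoods in Hellinger distance, whereas we need their values at $X_0$. In a linear class, one leverage function converts the first kind of error into the second. For $N$ arbitrary functions, a single leverage function may need total mass $N-1$, as the zero vector and $N-1$ unit vectors show. Giving each function its own score reduces this to $\log_2N$.

**Lemma 1 (Leverage Scores).** Let $s_1,\dots,s_N$ be real functions that are distinct in $L^2$. There are functions $h_i\ge0$ with $\int h_i=\log_2N$ such that, for all $i\ne j$ and all $x$,
$$\big(s_i(x)-s_j(x)\big)^2\le\|s_i-s_j\|_2^2\;\frac{h_i(x)+h_j(x)}2. \tag{3}$$
When $N$ is a power of two, $\log_2N$ cannot in general be replaced by a smaller number.

*Proof.* Appendix A.

Inequality (3) has the form of a Hajłasz (1996) gradient in the index $i$. For $N$ vertices of a Boolean cube, it implies the classical bound $\frac12N\log_2N$ on the number of edges between them.

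At each $\theta$, apply Lemma 1 to the distinct functions among the $\sqrt{p^\beta_\theta}$. Let $h^\beta_\theta$ be the score of $\sqrt{p_\theta^\beta}$, and define
$$W_\beta(x)=\int h^\beta_\theta(x)\,\pi(\theta)\,d\theta .$$
Among the candidates that fit the table, our estimator selects the one with the least leverage at $X_0$.

> **Algorithm 1: Least-Leverage Refinement**
>
> **Input.** The class $\mathcal S$, the observation $X_0$, any pilot table, and numbers $v\ge1$, $\kappa\ge1$, $\delta\ge0$.
>
> **Reference table.** For $t=1,\dots,T$, draw $\theta_t\sim q_t$ and simulate $X_t$. The density $q_t$ may depend on $X_0$, the pilot and all earlier draws. Put $\bar q=T^{-1}\sum_tq_t$ and $\Lambda_\beta=\sum_t\log p^\beta_{\theta_t}(X_t)$.
>
> **Screening.** Call $\beta$ *covered* if $\pi_\beta(\cdot\mid X_0)$ is a probability density that gives mass at most $\delta$ to $\{\theta:\pi_\beta(\theta\mid X_0)>\kappa\bar q(\theta)\}$. If no candidate is covered, return the prior. Otherwise retain the covered candidates whose $\Lambda_\beta$ is within $2v\log2$ of the best covered value.
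>
> **Output.** Return $\hat\pi=\pi_{\hat\beta}(\cdot\mid X_0)$, where $\hat\beta$ minimizes $W_\beta(X_0)$ over the retained candidates.

## 3. Theory

Throughout, $c>0$ denotes an absolute constant, and $u,v\ge1$ and $T_0,T\ge0$ are integers. We begin with an assumption on generators only.

**Theorem 1.** Taking the supremum over problems realized by $2^v$ generators,
$$c\min\Big\{1,\frac v{T_0+1}\Big\}\le\sup_{\mathcal S}R(\mathcal S;T_0,T)\le\min\Big\{1,\frac{3v}{T_0+1}\Big\}.$$
The lower bound is attained on finite spaces, whose sizes depend on $v$, $T_0$ and $T$, by a problem satisfying (1) with $\kappa=3/2$.

*Proof.* Section B.2.

Thus no bound on the prior-averaged risk that depends only on the number of generators and the budgets can tend to zero with $T$. This holds already for two generators. The next result shows what is gained by restricting the simulators.

**Theorem 2.** Let $u\le v$ and $2\le\kappa\le2^u$, and put $T_{\rm eff}=T_0+T/(\kappa u)$. Taking the supremum over problems of type $(u,v,\kappa)$,
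$$c\min\Big\{1,\frac{v}{T_{\rm eff}\,(\log_2\kappa)^2}\Big\}\le\sup_{\mathcal S}R(\mathcal S;T_0,T)\le\min\Big\{1,\frac{112\,v}{T_{\rm eff}}\Big\}.$$

*Proof.* Section B.4.

For bounded $\kappa$, the bounds match up to constants at every budget. With $u=v$ and $\kappa=2$, reaching a small risk $\varepsilon$ takes order $v/\varepsilon$ prior simulations, but order $v^2/\varepsilon$ local ones. With $u=v$ and $\kappa=2^v$, reaching a small constant risk takes at least order $2^v$ local simulations.

**Remark 1.** Zero likelihoods are not essential to the factor $u$. In Example 1, let the simulator return uniform data with probability $\gamma=1/(2u)$. All likelihoods are then positive, and the posterior is $(1-\gamma)\pi_\beta+\gamma\pi$. On average, at most $T/(2u)$ of $T$ draws from such posteriors leave the former plausible set. For procedures that refine with these draws, the proof in Section B.4 gives the same lower bound up to a constant.

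The upper bound does not require an ideal proposal. It applies to any proposal sequence that covers the true posterior.

**Theorem 3.** Suppose that $|\mathcal S|\le2^v$, that there are at most $2^u$ distinct laws at each $\theta$, and that $u\le v$ and $T\ge1$. Let $G$ be the event that the true simulator $\beta$ is covered. Then Algorithm 1 satisfies
$$\mathbb E_\beta\,d_{TV}^2\big(\hat\pi,\pi_\beta(\cdot\mid X_0)\big)\le\mathbb P_\beta(G^c)+8\delta^2+\frac{56\,\kappa uv}T .$$

*Proof.* Section B.3.

This yields a frequentist statement in the form used by Wang and Ročková, with the dependence of the proposal on $X_0$ accounted for. Let $B_n$ be the set of $\theta$ for which the mean and the variance of $\log(p_{\theta_0}/p_\theta)$ under $p_{\theta_0}$ are both at most $n\epsilon^2$.

**Corollary 1.** In Theorem 3, let instead $X_0\sim p_{\theta_0}$, and suppose that $B_n$ has prior mass at least $e^{-C_2n\epsilon^2}$. Then for every $C>0$,
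$$\mathbb E\,d_{TV}^2\big(\hat\pi,\pi(\cdot\mid X_0)\big)\le\frac1{C^2n\epsilon^2}+\mathbb P(G^c)+8\delta^2+e^{(1+C_2+C)n\epsilon^2}\,\frac{56\,\kappa uv}T .$$

*Proof.* Section B.3.

**Remark 2.** Theorem 3 also shows when refinement helps. Suppose that all proposals are carried by a set determined by $X_0$ and the pilot. Then $2^v$ need only bound the number of distinct restrictions of the candidates to that set, still with $u\le v$. This is because the two union bounds in the proof depend only on those restrictions. The refinement bound improves on the amortized bound when localization reduces $v$ by more than a constant times $\kappa u$.

## 4. Discussion

A simulation at a parameter that the data have excluded can be much more informative about the posterior than any simulation at a plausible parameter. When the simulator is modelled, Theorem 2 gives the worst-case loss from giving up such simulations. When only the posterior is modelled, Theorem 1 shows that the loss is unbounded. This supports keeping a prior component in the proposal, as Wang and Ročková do in their Boom-and-Bust experiment.

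The results have three limitations. First, they are worst-case statements about finite classes and do not predict that refinement fails in smooth low-dimensional models. Second, Algorithm 1 uses the likelihoods of the candidates and ignores computation, so Theorem 3 is not a guarantee for GAN training. Third, a factor $\log^2\kappa$ separates the bounds in Theorem 2. Our lower bounds concern the prior-averaged risk. We do not offer them as counterexamples to the inequality in Wang and Ročková's Corollary 4, which carries an additional exponential factor.

## Appendix A. Theory for Leverage Scores

We prove Lemma 1 by observing a function in Gaussian noise and recording where its estimate errs. Using Gaussian noise to obtain stability is familiar from randomized smoothing (Cohen et al., 2019). Identity (4) is a special case of Verdú's (2010) extension of the I-MMSE formula (Guo et al., 2005), and we include its short proof.

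Let $H$ be the span of the $s_i$, viewed as a Euclidean space. Let $\varphi_i(t,y)$ be the density of $N(ts_i,tI)$ on $H$. Define
$$w_k=\frac{\varphi_k}{\sum_l\varphi_l},\qquad \bar s_{t,y}=\sum_kw_k(t,y)\,s_k,$$
$$h_i(x)=\frac1{2\log2}\int_0^\infty\!\!\int_H\big(\bar s_{t,y}(x)-s_i(x)\big)^2\varphi_i(t,y)\,dy\,dt .$$
This construction uses only the Gram matrix and the values $s_k(x)$. The scores in Section 2.2 are therefore jointly measurable in $(\theta,x)$.

**Total mass.** We claim that
$$\int_0^\infty\!\!\int_H\|\bar s_{t,y}-s_i\|^2\varphi_i(t,y)\,dy\,dt=2\log N. \tag{4}$$
Put $d_k=s_k-s_i$, let $B_t$ be standard Brownian motion in $H$, and set
$$\Phi(t,b)=\log\sum_k\exp\big(\langle b,d_k\rangle-t\|d_k\|^2/2\big).$$
With the weights evaluated at $y=ts_i+b$, we have
$$\partial_t\Phi=-\tfrac12\sum_kw_k\|d_k\|^2,\qquad \Delta_b\Phi=\sum_kw_k\|d_k\|^2-\Big\|\sum_kw_kd_k\Big\|^2 .$$
These derivatives and $\nabla_b\Phi$ are bounded, so Itô's formula gives
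$$\mathbb E\,\Phi(t,B_t)=\log N-\frac12\int_0^t\mathbb E\|\bar s_{r,\,rs_i+B_r}-s_i\|^2\,dr .$$
Since $\log(1+z)\le\sqrt z$ and the square root is subadditive,
$$0\le\mathbb E\,\Phi(t,B_t)\le\sum_{k\ne i}e^{-t\|d_k\|^2/8}\longrightarrow0 .$$
This proves (4), and hence $\int h_i=\log_2N$.

**Pointwise inequality.** For real $z,a,b$,
$$(z-a)^2\varphi_i+(z-b)^2\varphi_j\ge(a-b)^2\frac{\varphi_i\varphi_j}{\varphi_i+\varphi_j}.$$
Consequently,
$$2\log2\,\big(h_i(x)+h_j(x)\big)\ge\big(s_i(x)-s_j(x)\big)^2I_{ij},\qquad I_{ij}=\int_0^\infty\!\!\int_H\frac{\varphi_i\varphi_j}{\varphi_i+\varphi_j}\,dy\,dt .$$
The proof of (4) applies to any finite family in $H$. Apply it to the pair $\{s_i,s_j\}$, once for each member, and add. The result is
$$4\log2=\|s_i-s_j\|^2\int_0^\infty\!\!\int_H\frac{\varphi_j^2\varphi_i+\varphi_i^2\varphi_j}{(\varphi_i+\varphi_j)^2}\,dy\,dt=\|s_i-s_j\|^2I_{ij}.$$
Substituting this value of $I_{ij}$ gives (3).

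**Sharpness.** Take all $s\in\{0,1\}^v$, as functions on $[v]$ with counting measure. If $s$ and $s'$ differ only at $x$, then (3) forces $h_s(x)+h_{s'}(x)\ge2$. The average over $s$ of $\sum_xh_s(x)$ is therefore at least $v=\log_2N$. ∎

## Appendix B. Proofs from Section 3

### B.1 Two Standard Lemmas

The first lemma is the usual Hellinger bound for maximum likelihood (see, e.g., Zhang, 2006).

**Lemma 2.** If a problem is realized by $2^v$ generators, then $T_0\ge1$ prior simulations achieve risk at most $2v\log2/T_0$.

*Proof.* Let $L_g$ be the conditional log-likelihood of generator $g$ on the table. Let $*$ denote the truth, and put
$$\eta_g=\int m_*(x)\,\big\|\sqrt{\pi_g(\cdot\mid x)}-\sqrt{\pi_*(\cdot\mid x)}\big\|_2^2\,dx .$$
Then $\mathbb E\,e^{(L_g-L_*)/2}=(1-\eta_g/2)^{T_0}\le e^{-T_0\eta_g/2}$. The maximizer $\hat g$ has $L_{\hat g}\ge L_*$, so summing over $g$ gives $\mathbb E\,e^{T_0\eta_{\hat g}/2}\le2^v$. By Jensen's inequality, $\mathbb E\,\eta_{\hat g}\le2v\log2/T_0$. Finally, $d_{TV}(f,f')\le\|\sqrt f-\sqrt{f'}\|_2$, and $X_0$ is independent of the table. ∎

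The second is Assouad's argument with adaptive sampling (cf. Arias-Castro et al., 2013).

**Lemma 3.** Let $\beta$ be uniform on $\{\pm1\}^r$, and let coin $k$ return a sign with mean $\alpha\beta_k$, where $0<\alpha\le1/2$. Consider an adaptive, randomized experiment that makes a bounded number of flips, with expected number at most $\bar n$. If $\alpha^2\bar n\le3r/16$, then any real estimates $\hat b_k$ satisfy $\mathbb E\sum_k|\hat b_k-\beta_k|\ge r/2$.

*Proof.* Let $D_{\beta,k}$ be the total variation distance between the laws of the experiment under $\beta$ and under $\beta$ with sign $k$ reversed. Let $N_k$ count the flips of coin $k$. Pinsker's inequality and the chain rule give
$$D_{\beta,k}^2\le\tfrac12\,\alpha\log\frac{1+\alpha}{1-\alpha}\ \mathbb E_\beta N_k\le\tfrac43\alpha^2\,\mathbb E_\beta N_k .$$
The average of $D_{\beta,k}$ over $\beta$ and $k$ is thus at most $\sqrt{4\alpha^2\bar n/(3r)}\le1/2$. The expected errors of $\hat b_k$ under the two laws sum to at least $2(1-D_{\beta,k})$. Averaging proves the claim. ∎

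### B.2 Proof of Theorem 1

The upper bound follows from Lemma 2.

**Construction.** Let $\alpha_*^2=\min\{1/4,\,3v/(16(T_0+1))\}$, and choose a rational $\alpha\in[\alpha_*/2,\alpha_*]$. Let $K$ be a large integer for which $K(1+\alpha)/2$ is an integer. The prior is uniform on $[v]\times[K]$. A simulator is specified by $\beta\in\{\pm1\}^v$ and sets $S_k\subset[K]$ with $|S_k|=K(1+\alpha\beta_k)/2$.

At $\theta=(k,z)$, the simulator returns $x=(a_l,b_l)_{l\le v}$. It sets $a_k=z$ if $z\in S_k$, and $b_k=z$ otherwise. All remaining entries are independent, with $a_l$ uniform on $S_l$ and $b_l$ uniform on $S_l^c$.

Put $Q=\prod_l|S_l||S_l^c|$. At $x\in\prod_l(S_l\times S_l^c)$, the likelihood is $|S_k|/Q$ at $(k,a_k)$, is $|S_k^c|/Q$ at $(k,b_k)$, and is zero elsewhere. Hence $X_0$ is uniform on this product set, and
$$\pi\big((k,a_k)\mid x\big)=\frac{1+\alpha\beta_k}{2v},\qquad\pi\big((k,b_k)\mid x\big)=\frac{1-\alpha\beta_k}{2v}.$$
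The posterior depends only on $\beta$. The problem is therefore realized by $2^v$ generators and satisfies (1) with $\kappa=1+\alpha$. Its plausible set consists of these $2v$ points.

**Reduction to coins.** Draw $\beta$ uniformly, and then draw the $S_k$ independently and uniformly with the prescribed sizes. Put $n=T_0+T$ and $M=2(n+1)$, and take $K\ge4M$. Generating $X_0$ and answering all calls takes at most $vM$ steps of two kinds:

1. Draw a uniform label from $S_k$ or from $S_k^c$.
2. Report whether a specified label belongs to $S_k$.

At most $M$ labels are ever seen in each block $k$. Given $\beta$ and the past, $S_k$ is uniform among the sets of its size that agree with the recorded memberships.

A step of the first kind repeats a seen label with probability at most $4M/K$. Otherwise it returns a uniform unseen label. A step of the second kind is deterministic for a seen label. For an unseen label, it answers yes with a probability within $M/(K-M)\le4M/K$ of $(1+\alpha\beta_k)/2$.

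Define an ideal experiment in which the first kind of step always returns a uniform unseen label, and the second kind, at an unseen label, flips coin $k$ of Lemma 3. Coupling step by step, the two experiments agree except with probability at most $\Delta=4vM^2/K$. Choose $K$ so that $\Delta\le\min\{\alpha/8,\,1/(n+1)\}$.

In the ideal experiment, only the coins depend on $\beta$. Local calls use labels from $X_0$ and flip no coin. The expected number of flips is thus at most $T_0+n\Delta\le T_0+1$. With $(a_k,b_k)$ taken from $X_0$, put $\hat b_k=(v/\alpha)\big(\hat\pi(k,a_k)-\hat\pi(k,b_k)\big)$. Then
$$d_{TV}\ge\frac\alpha{2v}\sum_k|\hat b_k-\beta_k|. \tag{5}$$
Lemma 3 gives $\mathbb E\,d_{TV}\ge\alpha/4$ in the ideal experiment, and hence $\mathbb E\,d_{TV}\ge\alpha/8$ in the real one. The risk is at least $\alpha^2/64$. ∎

### B.3 Proof of Theorem 3 and Corollary 1

Denote the truth by $*$ and put $N=2^v$. Define
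$$\rho_\beta(\theta)=\big\|\sqrt{p^\beta_\theta}-\sqrt{p^*_\theta}\big\|_2,\qquad\eta_\beta=\int\bar q\,\rho_\beta^2,\qquad W^{\max}=\max_\beta W_\beta .$$
At each $\theta$ there are at most $2^u$ scores, each of mass at most $u$. Therefore
$$\int W_*\le u,\qquad\int W^{\max}\le u2^u\le uN. \tag{6}$$
Fix $x$ with $0<m_*(x)<\infty$ and $W^{\max}(x)<\infty$. In Steps 1–3 we condition on $X_0=x$ and on the pilot.

**Step 1: comparing two covered posteriors.** Suppose that $*$ and $\beta$ are both covered. Write $p,m,\nu,h$ for the likelihood, marginal, posterior and score of $*$ at $x$, and use primes for $\beta$. Let $A=\{\theta:\max(\nu,\nu')\le\kappa\bar q\}$. Then
$$\nu(A^c)\le\nu(\nu>\kappa\bar q)+\nu'(\nu'>\kappa\bar q)\le2\delta,$$
and likewise $\nu'(A^c)\le2\delta$.

Put $M=\max(m,m')$. If $M=m$, then $(\nu-\nu')_+\le\pi|p-p'|/M$. If $M=m'$, the same bound holds for $(\nu'-\nu)_+$. In either case,
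$$d_{TV}(\nu,\nu')\le2\delta+\frac1M\int_A\pi|p-p'| .$$
Lemma 1 and $(\sqrt p+\sqrt{p'})^2\le2(p+p')$ give $|p-p'|\le\rho_\beta\sqrt{(h+h')(p+p')}$. On $A$ we also have $\pi(p+p')=m\nu+m'\nu'\le2M\kappa\bar q$. By Cauchy–Schwarz,
$$\Big(\int_A\pi|p-p'|\Big)^2\le2M\kappa\,\eta_\beta\,\big(W_*(x)+W_\beta(x)\big).$$
Since $M\ge m_*(x)$, it follows that
$$d_{TV}^2(\nu,\nu')\le8\delta^2+4\kappa\,\eta_\beta\,\frac{W_*(x)+W_\beta(x)}{m_*(x)}. \tag{7}$$

**Step 2: the fit to the table.** Given the past, $\sqrt{p^\beta_{\theta_t}(X_t)/p^*_{\theta_t}(X_t)}$ has mean $1-\frac12\int q_t\rho_\beta^2\le\exp(-\frac12\int q_t\rho_\beta^2)$. Its square has mean at most one. Iterating over $t$,
$$\mathbb E\exp\Big(\frac{\Lambda_\beta-\Lambda_*}2+\frac{T\eta_\beta}2\Big)\le1,\qquad\mathbb E\,e^{\Lambda_\beta-\Lambda_*}\le1. \tag{8}$$
Let $F$ be the event that $\Lambda_\beta-\Lambda_*>2\log N$ for some $\beta$. By (8), Markov's inequality and a union bound, $\mathbb P(F)\le1/N$.

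On $G$, put $\xi=T\eta_{\hat\beta}/2$. There $\Lambda_{\hat\beta}\ge\Lambda_*-2\log N$, so summing the first inequality of (8) over $\beta$ gives $\mathbb E[e^\xi1_G]\le N^2$. Apply $\xi\le a+e^{\xi-a-1}$, first with $a=2\log N$ and then with $a=3\log N$. Since $1/e\le\log N$, we obtain
$$\mathbb E[\xi1_G]\le3\log N,\qquad\mathbb E[\xi1_{G\cap F}]\le\frac{4\log N}N. \tag{9}$$

**Step 3: the selected leverage.** On $G\cap F^c$ the truth is retained, so $W_{\hat\beta}(x)\le W_*(x)$. Hence $W_{\hat\beta}\le W_*+1_FW^{\max}$ on $G$. Combining (7) and (9),
$$\mathbb E[d_{TV}^21_G\mid X_0=x]\le8\delta^2+\frac{\Gamma(x)}{m_*(x)},\qquad\Gamma=\frac{8\kappa\log N}T\Big(6W_*+\frac{4W^{\max}}N\Big). \tag{10}$$
By (6), $\int\Gamma\le80(\log2)\,\kappa uv/T\le56\,\kappa uv/T$. Integrating (10) against $m_*$ and using $d_{TV}\le1$ on $G^c$ proves Theorem 3.

**The corollary.** Lemma 10 of Ghosal and van der Vaart (2007) states the following. For any probability measure $\bar\Pi$ on $B_n$, the inequality $\int(p_\theta/p_{\theta_0})\,d\bar\Pi>e^{-(1+C)n\epsilon^2}$ holds outside an event of $p_{\theta_0}$-probability at most $1/(C^2n\epsilon^2)$. Take $\bar\Pi$ to be the prior conditioned on $B_n$. Outside that event, $p_{\theta_0}/m_*\le e^{(1+C_2+C)n\epsilon^2}$. Integrating (10) against $p_{\theta_0}$ there proves Corollary 1. ∎

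### B.4 Proof of Theorem 2

**Upper bound.** The case $T_{\rm eff}=0$ is trivial. If $T_0\ge T_{\rm eff}/2$, use Lemma 2. Otherwise run Algorithm 1 with $\delta=0$ and $q_t\propto\max_\beta\pi_\beta(\cdot\mid X_0)$. All calls are local, and by (1) the truth is covered almost surely. Theorem 3 bounds the risk by $56\kappa uv/T\le112v/T_{\rm eff}$.

**Lower bound for $\kappa<258$.** Use Example 1 with
$$J=\lceil u/2\rceil,\qquad\alpha^2=\min\Big\{\frac14,\frac{3v}{64(T_0+T/u)}\Big\}.$$
This problem has type $(u,v,3/2)$. Draw $\beta$ uniformly, and condition on $X_0=(j,a_{-j},y)$, which is independent of $\beta$. Reveal to the procedure the signs indexed by $a_{-j}$. There remain $r\ge v-J+1\ge v/2$ unknown signs.

Each call amounts to at most one flip of a coin with an unknown sign. A local call makes such a flip only if the simulator hides coordinate $j$, which has probability $1/J$. If $N_{\rm gl}$ is the number of global calls, the expected number of flips is at most
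$$\mathbb E\Big[N_{\rm gl}+\frac{T_0+T-N_{\rm gl}}J\Big]\le T_0+\frac TJ\le2\Big(T_0+\frac Tu\Big).$$
Thus Lemma 3 applies to the unknown signs. Put $\hat b_k=(vy/\alpha)\big(\hat\pi(k,+1)-\hat\pi(k,-1)\big)$, where $(k,\sigma)$ is the plausible parameter with $a_j=k$. By (2), inequality (5) holds, so $\mathbb E\,d_{TV}\ge\alpha r/(4v)\ge\alpha/8$. The risk is at least $\alpha^2/64$. This suffices, because $T_0+T/u\le258\,T_{\rm eff}$ and $\log_2\kappa\ge1$.

**Lower bound for $\kappa\ge258$.** We replace each coin by a search problem. Set
$$\lambda=\lfloor\log_2(\kappa-2)\rfloor,\quad L=2^\lambda,\quad r=\lfloor v/\lambda\rfloor,\quad J=\big\lceil\lfloor u/\lambda\rfloor/2\big\rceil,$$
$$\gamma=\min\Big\{1,\frac r{16\,(T_0+4T/(JL))}\Big\}.$$
Since $8\le\lambda\le u\le v$, we have
$$L\ge\max(256,\kappa/4),\qquad r\ge\frac v{2\lambda},\qquad J\ge\frac u{4\lambda},\qquad J-1\le\frac r2. \tag{11}$$

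*Construction.* The simulators are indexed by $\beta\in[L]^r$. The parameter is $\theta=(a_1,\dots,a_J,C)$, where $a\in[r]^J$ and $C\subset[L]$ are independent and uniform. With probability $1-\gamma$, the simulator returns a null symbol. Otherwise it hides a uniform coordinate $j$ and returns $(j,a_{-j},Y)$, where $Y$ equals $C$ or $C\cup\{\beta_{a_j}\}$ with probability $1/2$ each.

At the null symbol, the posterior is the prior. At $x=(j,a_{-j},Y)$, it fixes $a_{-j}$ and gives the pair $(a_j,C)$ the following unnormalized weights:

- $(k,Y)$ has weight $\frac12(1+1\{\beta_k\in Y\})$.
- $(k,Y\setminus\{\beta_k\})$ has weight $\frac12$, for each $k$ with $\beta_k\in Y$.

Their sum $Z$ lies in $[r/2,3r/2]$. Across all candidates, there are $r$ atoms of the first kind, each of mass at most $2/r$. There are at most $rL$ atoms of the second kind, each of mass at most $1/r$. The integral in (1) is therefore at most $L+2\le\kappa$. There are $L^r\le2^v$ simulators and at most $L^J\le2^u$ laws at each $\theta$. So the problem has type $(u,v,\kappa)$.

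*Reduction to a fixed observation.* On non-null observations, $m_\beta$ equals $\gamma Z/r\ge\gamma/2$ times the uniform law. Under the uniform law, $s=|Y|$ is at least $L/2$ with probability at least $1/2$. We show that for each such $x$, with $\beta$ uniform,
$$\mathbb E\,d_{TV}\ge1/40. \tag{12}$$
The risk is then at least $\gamma/6400$.

*The search.* Reveal $\beta_k$ whenever $k$ occurs in $a_{-j}$ or $\beta_k\notin Y$. Let $U$ be the set of remaining indices. By (11), $\mathbb E|U|\ge(r/2)(s/L)\ge r/4$. Given what has been revealed, the $\beta_k$ for $k\in U$ are independent and uniform on $Y$.

Say that a call *reaches* $k\in U$ if its output is non-null and its hidden coordinate has value $k$. We give the procedure the following information, which together with the simulator's independent randomness determines every output:

- A global call that reaches $k$ reveals $\beta_k$.
- A local call that reaches $k$ with $C=Y\setminus\{l\}$, $l\in Y$, is a *test*. It reveals whether $\beta_k=l$.
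- A local call that reaches $k$ with $C=Y$ reveals nothing, since its output set is $Y$.

These cases are exhaustive. A local call can reach $U$ only by hiding coordinate $j$. The expected number of tests is therefore at most $\gamma(T_0+T)/J$, and the expected number of revealing global calls is at most $\gamma T_0$.

At all times, the $\beta_k$ for $k\in U$ are conditionally independent and uniform on sets $Y_k\subset Y$. Call $k$ *open* while $|Y_k|\ge s/2$. An open index can close through a global call, a positive test, or more than $s/2$ negative tests. A test of an open index is positive with conditional probability at most $2/s$. The expected number of closed indices is thus at most
$$\gamma T_0+\frac4s\cdot\frac{\gamma(T_0+T)}J\le2\gamma\Big(T_0+\frac{4T}{JL}\Big)\le\frac r8 .$$
On average, at least $r/8$ indices remain open.

Consider the set of parameters $\{(k,Y\setminus\{\beta_k\}):k\text{ open}\}$. The true posterior gives each of its points mass $1/(2Z)\ge1/(3r)$. Given the history, its expected mass under $\hat\pi$ is at most $2/s\le4/L$. Hence
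$$\mathbb E\,d_{TV}\ge\frac1{24}-\frac4L\ge\frac1{40},$$
which is (12).

Finally, (11) gives $T_0+4T/(JL)\le64\lambda T_{\rm eff}$, and so
$$\gamma\ge\min\Big\{1,\frac v{2048\,\lambda^2\,T_{\rm eff}}\Big\}.$$
Since $\lambda\le\log_2\kappa$, the lower bound follows. ∎
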